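\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{Exact variance rates and Gaussian score fluctuations\\ in multivariate isolation forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sampling fluctuations of the isolation forest score in every dimension \(d\). Complete trees are grown on size-\(m\) subsets of \(N\) independent observations from a compactly supported density. After averaging over subsets and cuts, the depth of a fixed interior query has variance asymptotic to \(\kappa_d(m/N)\,(m/N)(\log m)^{-(d-1)/2}\). The positive function \(\kappa_d\) depends on neither the law nor the query. For \(d\ge2\), scores at distinct queries are asymptotically independent and normal at every subsample fraction, including \(m=N\). Subsampling is therefore needed for concentration only on the line. For the standard algorithm, with height limit \(h=\lceil\log_2m\rceil\) and the usual leaf adjustment, we prove a central limit theorem for data on a box. Its variance has order \((16/9)^hh^{-d/2}/N\), with a closed-form constant. Both limit theorems extend to forests with any number of trees.
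\end{abstract}

\section{Introduction}

An isolation forest calls a point anomalous when its paths in randomly cut trees are short \citep{liu2008}. \citet{pelletier2024} derives an expression for the infinite-forest score and shows that its large-sample limit detects the support. In one dimension, \citet{zheng2026} write the depth as a sum over sample gaps. \citet{jain2026} use this sum to find the additive constants in the mean depth. They also show that complete trees on size-\(m\) subsets of a pool of size \(N\) give a score with variance of order \(m/N\), which concentrates if and only if \(m/N\to0\). They leave open the case of several features, the height limit of the standard algorithm, and the joint effect of finite forests and pool reuse on rankings. We treat all three.

In several dimensions a cut changes the sample range of every feature, and the gap formula is lost. We replace it by an exact expansion of the depth along a chain of boxes that ignores the data. Each term depends only on the observations in one box. The boxes that hold a few observations have logarithmic aspect ratios spread over a window of width \(\sqrt{\log m}\) in \(d-1\) directions, and boxes of very different shapes rarely share an observation. Averaging over cuts thus averages about \((\log m)^{(d-1)/2}\) weakly dependent terms. This mechanism was found for centered regression forests by \citet{klusowski2021}. Section~\ref{sec:compare} compares our results with his and with the normal limits known for subsampled ensembles \citep{mentch2016,wager2018,mayala2025}.

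\begin{itemize}
\item Theorem~\ref{thm:complete} gives the exact asymptotic variance for complete trees and, for \(d\ge2\), a joint normal limit at every subsample fraction. Corollary~\ref{cor:center} centers this limit at the log-density and a geometric term. Corollary~\ref{cor:logconcave} covers Gaussian and other log-concave laws for \(d\le4\).
\item Theorem~\ref{thm:capped} gives a normal limit and a closed-form variance for the standard height-limited algorithm.
\item Theorem~\ref{thm:finite} extends both results to finitely many trees and gives the limit law of a pairwise score difference.
\end{itemize}

\section{Depth conventions and finite-sample identities}
\label{sec:model}

Let \(S\subset\R^d\) be a finite set whose points differ in every coordinate. At a node with at least two points, choose a feature uniformly and cut it uniformly between its minimum and maximum over the node. A query \(x\) follows the side of each cut that contains it. Its path length is the number of cuts before it reaches a singleton, and \(D(x;S)\) is the average of this number over the cuts. With a height limit \(h\), the path stops after at most \(h\) cuts, and \(\mathsf c(n)=2\sum_{i=2}^n1/i\) is added if its last node has \(n\) points \citep{liu2008}. We call the resulting average \(D_h(x;S)\), so that \(D_\infty=D\). All of these vanish when \(|S|\le1\).

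Let \(X_1,X_2,\ldots\) be iid with law \(P\) and density \(f\), and let \(S_m=\{X_1,\ldots,X_m\}\). For a function \(F\) of \(m\)-point sets, \(U[F]\) is its average over all size-\(m\) subsets of \(S_N\). The scores are
\[
 U_{N,m}(x)=U[D(x;\cdot)],\qquad U^h_{N,m}(x)=U[D_h(x;\cdot)].
\]
If \(\Var F=\sum_{j=1}^mV_j\) is the orthogonal decomposition of \citet{hoeffding1948}, then \(\Var U[F]=\sum_jV_j\binom mj/\binom Nj\). In particular
\begin{equation}
 V_1\le\frac Nm\Var U[F]\le\min\Bigl(\Var F,\;V_1+\frac mN\Var F\Bigr),
 \label{eq:hoeffding}
\end{equation}
and \(U[F]\) minus its first projection has variance at most \((m/N)^2\Var F\).

When one query is under discussion we place it at the origin and write \(D(S)\) and \(D_h(S)\). Constants \(c,C>0\) may depend on \(d\), the law and the query.

\subsection{A chain of boxes}

A \emph{box} is a set \(B=\prod_j[-l_j,r_j]\) with all \(l_j,r_j>0\). Put
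\[
 \ell_j=l_j+r_j,\quad u_j=-\log\ell_j,\quad p_j=l_j/\ell_j,\quad
 \Pi(B)=\prod_jl_jr_j=|B|^2\prod_jp_j(1-p_j).
\]
The measure \(\Lambda(dB)=\prod_j2\ell_j^{-2}\,dl_j\,dr_j=2^d\,du\,dp\) is invariant under invertible diagonal maps. The \emph{box chain} \(B_0\supset B_1\supset\cdots\) chooses a feature uniformly, cuts that side of the current box uniformly, and keeps the part containing the origin. Its occupation measure is \(G_{B_0}=\sum_{k\ge0}\Pr(B_k\in\cdot)\).

\begin{lemma}
\label{lem:chain}
The box chain has the following properties, with constants depending only on \(d\).
\begin{enumerate}
\item[(i)] \(\log\Pi(B_k)=\log\Pi(B_0)-T_k\), where \(T_k\) is the \(k\)th arrival of a unit Poisson process. Hence \(\E|B_k|^{-s}\le\Pi(B_0)^{-s/2}(1-s/2)^{-k}\) for \(0\le s<2\).
\item[(ii)] \(\Pr\{\ell_j(B_k)>e^{-ck}\ell_j(B_0)\}\le Ce^{-ck}\). The number of \(k\) with \(\log|B_k|\) in a given unit interval has second moment at most \(C\).
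\item[(iii)] \(\E\,p_j(B_k)^{-1/2}\le\max(6,p_j(B_0)^{-1/2})\), and likewise for \(1-p_j\).
\end{enumerate}
\end{lemma}

\begin{proof}
Given the past, the feature, and the side of the origin on which the cut falls, one factor of \(\Pi\) is multiplied by a uniform variable. With \(|B|^2\ge\Pi(B)\) this gives (i). Each step cuts the middle half of side \(j\) with probability \(1/(2d)\), and then multiplies \(\ell_j\) and the volume by at most \(3/4\). Binomial and geometric tail bounds give (ii). A cut at relative position \(t\) replaces \(p_j\) by \(p_j/t\) if \(t>p_j\), and by at least \(p_j-t\) otherwise. After a cut in feature \(j\), the conditional mean of the new \(p_j^{-1/2}\) is therefore at most \(\frac23p_j^{-1/2}+2\). This gives (iii).
\end{proof}

The law of the chain can be written in terms of records, as for depths in binary search trees \citep{devroye1988}. Give the points of a unit Poisson process on \([0,\infty)\) independent uniform marks, and let \(\cR(t)\) count the lower records among the marks in \([0,t]\). Given \(n\) points there, \(\cR(t)\) is a sum of independent Bernoulli variables with means \(1,1/2,\ldots,1/n\). Let \((t_-,t_+)\) have density \(\frac12e^{-\max(t_-,t_+)}\) on the positive quadrant. For a box \(B\) in the interior of \(B_0=\prod_j[-a_j,b_j]\), let \(K=(K_1,\ldots,K_d)\) have independent coordinates
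\begin{equation}
 K_j\overset{\mathrm{law}}=2+\cR\bigl(t_-(a_j-l_j)/\ell_j\bigr)+\cR'\bigl(t_+(b_j-r_j)/\ell_j\bigr).
 \label{eq:records}
\end{equation}
Here \(\cR'\) is a copy of \(\cR\), and \(\cR,\cR',(t_-,t_+)\) are independent. For a vector \(\mathbf k\) of nonnegative integers with sum \(k\), let \(M(\mathbf k)=d^{-k}k!/(k_1!\cdots k_d!)\).

\begin{lemma}
\label{lem:density}
On boxes in the interior of \(B_0\), the law of \(B_k\) has \(\Lambda\)-density \(\E[M(K)\one\{\|K\|_1=k\}]\). Hence \(G_{B_0}\) has density \(\E M(K)\) there.
\end{lemma}

\begin{proof}
Generate the cuts of one feature from a unit Poisson process on \([-a,b]\times(0,\infty)\). Read its points in order of the second coordinate, which we call time, and ignore those outside the current interval. The interval \([-l,r]\) is visited exactly when there are points \((-l,s_-)\) and \((r,s_+)\) with no point in \((-l,r)\times(0,\max(s_-,s_+))\). By the Mecke formula such pairs have intensity \(e^{-\ell\max(s_-,s_+)}\). Its integral over the times is \(2/\ell^2\), and after normalization \((\ell s_-,\ell s_+)\) has the law of \((t_-,t_+)\). The earlier cuts on the left are the time records, read outward, among the points of \((-a,-l)\times(0,s_-)\). The right side is symmetric. Thus the interval after \(k_j\) cuts has density \(2\ell^{-2}\Pr(K_j=k_j)\). The numbers of cuts given to the features are multinomial and independent of these \(d\) constructions.
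\end{proof}

\subsection{Expansion of the depth}

For a box \(B\) and \(1\le h\le\infty\), define
\[
 g_h(B,S)=D_h(S\cap B)-\E\bigl[D_{h-1}(S\cap B_1)\mid B_0=B\bigr],\qquad g=g_\infty,
\]
with \(S\) held fixed. This depends on \(S\) only through \(S\cap B\), and it is unchanged when an invertible diagonal map is applied to both arguments. Also \(|g|\le n\one\{n\ge2\}\), where \(n=|S\cap B|\). Telescoping gives
\begin{equation}
 D_h(S\cap B_0)=\E\,\mathsf c(|S\cap B_h|)+\sum_{k<h}\E\,g_{h-k}(B_k,S),\qquad
 D(S\cap B_0)=\int g(B,S)\,G_{B_0}(dB).
 \label{eq:expansion}
\end{equation}
The second identity holds because \(B_k\) shrinks to the origin, so \(D(S\cap B_k)\) is eventually zero.

Let \(w(B,S)\) be the probability that a box-chain cut from \(B\) misses the range of \(S\cap B\) in the chosen feature. Let \(\Xi(B,S)=1+\log(\ell_1/\delta)\), where \(\delta\) is the smallest gap between first coordinates in \(S\cap B\). Set \(w=\Xi=1\) when \(n\le1\).

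\begin{lemma}
\label{lem:moments}
For every subset of \(S\cap B\) and every height limit, the path length has \(L^4\) norm at most \(C\,\Xi(B,S)\) over the cuts. Suppose that \(S\) is an iid sample or a Poisson process whose intensity on \(B\) lies between two fixed positive multiples of \(v/|B|\). Then, uniformly in \(h\),
\begin{equation}
 \|w\|_8\le\frac C{1+v},\quad\|\Xi\|_8\le C\log(2+v),\quad
 \|g_h-1\|_4\le\frac C{(1+v)^{3/4}},\quad\|g\|_4\le Cv^{1/2}.
 \label{eq:moments}
\end{equation}
\end{lemma}

\begin{proof}
With probability at least \(1/(2d)\), a tree cut multiplies the range of the first feature by at most \(3/4\). This range is at least \(\delta\) until the node is a singleton. The number of cuts is therefore dominated by a sum of \(O(\Xi)\) geometric variables. Also \(\mathsf c(n)\le C\,\Xi\), because \(n-1\le\ell_1/\delta\).

Given the feature, a box-chain cut conditioned to fall in the sample range has the law of a tree cut. For \(n\ge2\), \(D_h(S\cap B)\) is one plus the mean of \(D_{h-1}\) after a tree cut. Hence \(|g_h-1|\le Cw\,\Xi\), and this also holds for \(n\le1\). Given \(n\ge2\), the points of \(S\cap B\) are iid with density comparable to \(1/|B|\). Thus \(\Pr(w>t\mid n)\le Ce^{-cnt}\) and \(\Pr(\Xi>1+t\mid n)\le Cn^2e^{-t}\). Averaging over the binomial or Poisson count gives the first two bounds, and H\"older's inequality gives the third. The last follows from \(|g|\le n\one\{n\ge2\}\) if \(v\le1\) and from the third otherwise.
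\end{proof}

\section{Fluctuations of complete trees}
\label{sec:complete}

A query \(x\) is \emph{regular} if \(f\) is positive and H\"older continuous on a closed cube \(W\) centered at \(x\). Our global assumption is the following.
\begin{itemize}
\item[(A)] The density is bounded and its support is compact. There are \(c_0,s_0>0\) such that \(P(y+[-r,r]^d)\ge c_0r^{s_0}\) for all \(y\) in the support and \(0<r\le1\).
\end{itemize}
This allows curved or disconnected supports, and densities that vanish polynomially at the boundary.

\begin{theorem}
\label{thm:complete}
There is a positive, continuous and nondecreasing function \(\kappa_d\) on \([0,1]\), depending only on \(d\) and given by \eqref{eq:kappa}, with the following property. Assume \textup{(A)}, fix finitely many distinct regular queries \(x_i\), and let \(m\to\infty\) with \(N\ge m\) and \(m/N\to\alpha\in[0,1]\). Then
\begin{equation}
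 \Var U_{N,m}(x_i)\sim\kappa_d(\alpha)\,\frac mN\,(\log m)^{-(d-1)/2},
 \label{eq:main}
\end{equation}
and the correlations between distinct queries tend to zero. If \(d\ge2\), the standardized scores converge jointly in law to independent standard normal variables.
\end{theorem}

In this section we write
\[
 L=\log m,\qquad\sigma^2=L^{-(d-1)/2},\qquad k_0=\lceil(\log L)^2\rceil,\qquad
 \lambda=mf(x),\qquad v=v(B)=\lambda|B|.
\]
A quantity is \emph{negligible} if it tends to zero faster than every power of \(1/L\). An example is \(e^{-ck_0}\). A box is \emph{good} if all its distances \(l_j,r_j\) lie in \([e^{-2k_0},e^{-k_0/(16d)}]\). For large \(m\) good boxes lie in \(W\), so \eqref{eq:moments} applies to \(S_m\) on them and on their subboxes.

\subsection{Reduction to a neighborhood of the query}

For a compact set \(\cK\supset W\), let \(I_j(B)\) be the smallest interval containing the \(j\)th projection of \(\cK\cap B\). The \emph{\(\cK\)-chain} starts from the bounding box of \(\cK\) and moves like the box chain, except that its cut is uniform on \(I_j(B)\). Once inside \(W\) it is the box chain.

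If \(S\subset\cK\), we couple a tree on \(S\) to this chain as follows. The tree uses the chain's feature, and uses the chain's cut if that cut falls in the sample range of the node. The first time it does not, we say that the coupling \emph{fails}. The tree then draws a fresh cut in that range, unless it is at a leaf, and continues independently. This gives the tree its correct law.

\begin{lemma}
\label{lem:first}
Assume \textup{(A)} and let \(\cK\) be the support. Outside an event of negligible probability, the coupling for \(S_m\) does not fail in the first \(k_0\) steps and \(B_{k_0}\) is good. If \(\nu\) is the law of \(B_{k_0}\) given that it is good, then
\begin{equation}
 D(S_m)=k_0+\int D(S_m\cap B)\,\nu(dB)+R_m,
 \label{eq:reduction}
\end{equation}
where \(\|R_m\|_2\) is negligible.
\end{lemma}

\begin{proof}
Write \(W=[-\omega,\omega]^d\) with \(\omega\le1\). The interval \(I_j(B)\) contains \([-\min(l_j,\omega),\min(r_j,\omega)]\), so it equals \([-l_j,r_j]\) once it is shorter than \(\omega\). Its length decreases as in Lemma~\ref{lem:chain}(ii). Each step multiplies \(\prod_j\min(l_j,\omega)\min(r_j,\omega)\) by at least an independent uniform variable. Hence \(B_{k_0}\) is good with probability \(1-O(e^{-ck_0})\). Since \(\log L=o(k_0)\), this is uniform over compact sets with \(W\subset\cK\subset[-L^2,L^2]^d\).

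Put \(\varepsilon=m^{-1/(2s_0)}\) and \(\delta=e^{-2k_0}\). By (A) and a covering argument, with probability \(1-O(e^{-c\sqrt m})\) every point of \(\cK\) is within \(\varepsilon\) of \(S_m\) in the maximum norm. Fix such a sample. Fix also the features and sides of the first \(k<k_0\) cuts, and the next feature \(j\). Let \(\Delta\) be the diameter of \(\cK\), and let \(\rho(\xi)\in[0,\Delta]\) be the length of \(I_j\) when the cuts lie at distances \(\xi\in[0,\Delta]^k\) from the origin. This function is nondecreasing in each coordinate. For \(\xi\in[\delta,\Delta]^k\), the sample range in the resulting box has length at least \(\rho(\xi-\varepsilon\one)-2\varepsilon\). On the same set \(\rho\ge\delta\), and the distances have joint density at most \(\delta^{-k}\). The probability that the first \(k\) distances are at least \(\delta\) and the coupling fails at the next step is therefore at most
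\[
 \frac{2\varepsilon}\delta+\frac{(2d)^k}{\delta^{k+1}}
 \max\int_{[\delta,\Delta]^k}\bigl(\rho(\xi)-\rho(\xi-\varepsilon\one)\bigr)\,d\xi
 \le\frac{2\varepsilon}\delta+\frac{(2d\Delta)^kk\varepsilon}{\delta^{k+1}}.
\]
The maximum is over features and sides, and the inequality follows by translating the domain of integration. Since \(k_0^2=o(L)\), the sum over \(k<k_0\) is \(O(m^{-c})\).

If the coupling has not failed by step \(k_0\), the remaining path has conditional mean \(D(S_m\cap B_{k_0})\). The first marginal of \(P\) has a bounded density, so \(\|\Xi(B_0,S_m)\|_8=O(L)\) for the bounding box. The first part of Lemma~\ref{lem:moments} and H\"older's inequality show that the exceptional event contributes negligibly to \eqref{eq:reduction}.
\end{proof}

The rest of the proof uses only regularity, \eqref{eq:reduction}, and the fact that \(\nu\) is a deterministic law on good boxes. Let \(k_1=\lfloor L/2\rfloor\). By Lemma~\ref{lem:chain} there is \(c_1\in(0,1/d)\) such that the box chain from any good box satisfies
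\begin{equation}
 |B_{k_1}|\ge m^{-1/2},\qquad\max_j\ell_j(B_{k_1})\le m^{-c_1}
 \label{eq:midway}
\end{equation}
with probability \(1-O(m^{-c})\). Define
\[
 G=\int G_B\,\nu(dB),\qquad
 \cB=\{B:|\log v|\le k_0,\ \max_j\ell_j\le m^{-c_1}\},\qquad
 F(S)=\int_\cB g(B,S)\,G(dB),
\]
and let \(H\) be the union of the boxes in \(\cB\).

\begin{lemma}
\label{lem:poisson}
The variance of \(D(S_m)-F(S_m)\) is negligible. For \(n=O(m)\), the law of \(S_n\cap H\) is within total variation \(O(m^{-c})\) of a Poisson process on \(H\) with constant intensity \(nf(x)\).
\end{lemma}

\begin{proof}
By \eqref{eq:moments}, the standard deviation of \(g(B,S_m)\) is at most \(Ce^{-|\log v|/2}\). By Lemma~\ref{lem:chain}(ii), its \(G\)-integral over \(|\log v|>k_0\) is negligible. On the event \eqref{eq:midway}, every visited box with \(|\log v|\le k_0\) belongs to \(\cB\). By Cauchy--Schwarz the other such boxes have \(G\)-measure \(O(m^{-c})\). The first assertion follows from \eqref{eq:expansion}, \eqref{eq:reduction} and Minkowski's inequality.

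Points of \(H\) satisfy \(\max_j|y_j|\le m^{-c_1}\) and \(\prod_j|y_j|\le e^{k_0}/\lambda\), so \(|H|\le m^{-1+o(1)}\). The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability \citep{barbour1984}. The distance in question is therefore at most \(P(H)+n\int_H|f(y)-f(x)|\,dy\). H\"older continuity makes this \(O(m^{-c})\).
\end{proof}

\subsection{The spread of aspect ratios}

For a vector \(z\), let \(z^\circ\) be its orthogonal projection on the hyperplane of vectors with sum zero. Put
\[
 \varphi(s)=d^{d/2}(8\pi)^{-(d-1)/2}e^{-d\|s\|^2/2}.
\]

\begin{lemma}
\label{lem:green}
Uniformly on \(\cB\), the \(\Lambda\)-density of \(G\) is \(\sigma^2\bigl(\varphi(u^\circ/\sqrt L)+o(1)\bigr)\).
\end{lemma}

\begin{proof}
Take any sequence of good boxes \(B_0\) and boxes \(B\in\cB\). For large \(m\), \(B\) lies in the interior of \(B_0\), so Lemma~\ref{lem:density} applies. We have \(u_j\ge c_1L\) and \(\sum_ju_j=L+O(k_0)\). The arguments in \eqref{eq:records} have logarithms \(u_j+\log t_\pm+O(k_0)\), and \(k_0=o(\sqrt L)\). By the central limit theorem for Bernoulli sums, the variables \((K_j-2u_j)/\sqrt{2u_j}\) tend to independent standard normals \(Z_j\). A Chernoff bound also gives \(\Pr(K_1\le c_1L/2)=O(m^{-c})\).

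The local limit theorem for the multinomial law states that, uniformly as \(k=\|\mathbf k\|_1\to\infty\),
\[
 k^{(d-1)/2}M(\mathbf k)=d^{d/2}(2\pi)^{-(d-1)/2}e^{-d\|\mathbf k^\circ\|^2/(2k)}+o(1).
\]
Thus \(M(K)/\sigma^2\) is bounded when \(K_1>c_1L/2\), and we may use bounded convergence. If \(\|u^\circ\|/\sqrt L\to\infty\), its mean tends to zero. If \(u^\circ/\sqrt L\to s\), then \(\|K\|_1/L\to2\) and \(K^\circ/\sqrt L\to2s+\sqrt{2/d}\,Z^\circ\) in law. The mean then tends to
\[
 d^{d/2}(4\pi)^{-(d-1)/2}\,\E\exp\bigl(-\tfrac12\|\sqrt{2d}\,s+Z^\circ\|^2\bigr)=\varphi(s).
\]
Every sequence has a subsequence of one of these two kinds.
\end{proof}

\subsection{The Poisson variance constant}

Let \(\eta,\eta'\) be unit-rate Poisson processes on \(\R^d\) that share a component of rate \(\alpha\in(0,1]\) and are otherwise independent. In this subsection \(v=|B|\). Put
\[
 Q_\alpha(B,B')=\frac{\Cov\bigl(g(B,\eta),g(B',\eta')\bigr)}\alpha,\qquad
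 \psi_B(y)=\E\bigl[g(B,\eta\cup\{y\})-g(B,\eta)\bigr],
\]
and \(Q_0(B,B')=\int\psi_B\psi_{B'}\,dy\). Let \(\Lambda_0=2^dv^{-1}\,dv\,dp\) on the boxes with \(\ell_2=\cdots=\ell_d=1\). Define
\begin{equation}
 \kappa_d(\alpha)=\frac{d^{d/2}}{(64\pi)^{(d-1)/2}}\iint Q_\alpha(B,B')\,\Lambda_0(dB)\,\Lambda(dB').
 \label{eq:kappa}
\end{equation}

\begin{lemma}
\label{lem:covariance}
If \(Z\) and \(Z'\) are functions of the points in \(B\) and \(B'\), respectively, then
\begin{equation}
 \alpha^{-1}\bigl|\Cov(Z(\eta),Z'(\eta'))\bigr|
 \le C\|Z-\E Z\|_4\|Z'-\E Z'\|_4\,(vv')^{1/4}e^{-\|u-u'\|_1/4}.
 \label{eq:covariance}
\end{equation}
Moreover \(Q_\alpha\) is continuous in \(\alpha\in[0,1]\), and
\begin{equation}
 |Q_\alpha(B,B')|\le Ce^{-|\log v|/2-\|u-u'\|_1/4}.
 \label{eq:envelope}
\end{equation}
Hence \(\kappa_d\) is finite and continuous.
\end{lemma}

\begin{proof}
Let \(z_n(y_1,\ldots,y_n)\) be the expected \(n\)th difference of \(Z\) under addition of the points \(y_i\). The Fock space identity \citep[Theorem 1.1]{last2011} states that two square-integrable functions of a Poisson process have covariance \(\sum_{n\ge1}\int z_nz_n'/n!\), with integrals taken against powers of the intensity. Apply it to the conditional means given the shared component. This gives
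\[
 \Cov(Z(\eta),Z'(\eta'))=\sum_{n\ge1}\frac{\alpha^n}{n!}\int_{A^n}z_nz_n'\,dy,\qquad A=B\cap B'.
\]
By Cauchy--Schwarz and the same identity, \(\sum_n\int_{A^n}|z_nz'_n|/n!\) is at most the product of the standard deviations of \(\E[Z\mid\eta\cap A]\) and \(\E[Z'\mid\eta\cap A]\). Let \(Z^*\) be the value of \(Z\) after resampling the process in \(A\). Then \(\Pr(Z\ne Z^*)\le2|A|\), so
\[
 \Var\E[Z\mid\eta\cap A]\le\E(Z-Z^*)^2\le C\|Z-\E Z\|_4^2\,|A|^{1/2}.
\]
Since \(|A|\le\prod_j\min(\ell_j,\ell_j')=(vv')^{1/2}e^{-\|u-u'\|_1/2}\), this proves \eqref{eq:covariance}. The series gives continuity of \(Q_\alpha\). With \eqref{eq:moments} we obtain \eqref{eq:envelope}, and the same bound for \(\int|\psi_B\psi_{B'}|\,dy\).
\end{proof}

\begin{lemma}
\label{lem:profile}
The profile \(\Psi_d(t)=\int\psi_B(t,1,\ldots,1)\,\Lambda(dB)\) is defined for almost every \(t>0\), and
\[
 \int_0^\infty\Psi_d(t)\,dt=1,\qquad
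 \kappa_d(0)=\frac{2d^{d/2}}{(16\pi)^{(d-1)/2}}\int_0^\infty\Psi_d(t)^2\,dt.
\]
In particular \(\kappa_d(0)>0\).
\end{lemma}

\begin{proof}
Let \(\chi(B,y)\) be integrable against \(\Lambda_0(dB)\,dy\) and invariant under diagonal maps of determinant \(\pm1\). Reflect \(y\) into the positive orthant and map it to \((t,1,\ldots,1)\), where \(t=y_1\cdots y_d\). Then \(dy=dt\prod_{j\ge2}d\log y_j\), and the image of \(B\) has \(u_j=\log y_j\) for \(j\ge2\). Hence
\begin{equation}
 \iint\chi(B,y)\,dy\,\Lambda_0(dB)=2^d\int_0^\infty\!\!\int\chi\bigl(B,(t,1,\ldots,1)\bigr)\,\Lambda(dB)\,dt.
 \label{eq:unfold}
\end{equation}
Taking \(\chi=\psi_B(y)\int\psi_{B'}(y)\Lambda(dB')\) gives the formula for \(\kappa_d(0)\).

Next take \(\chi=\psi_B(y)\). It is integrable because \(\int|\psi_B|\,dy\le(v\Var g(B,\eta))^{1/2}\le C\min(v,v^{-1/4})\). Write \(\bar g(v,p)=\E g(B,\eta)\). Differentiating the Poisson weights of \(|\eta\cap B|\) gives \(\int\psi_B\,dy=v\,\partial_v\bar g(v,p)\). By \eqref{eq:moments}, \(\bar g\) tends to zero as \(v\to0\) and to one as \(v\to\infty\). The left side of \eqref{eq:unfold} is therefore \(2^d\).
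\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
\emph{Variance for \(\alpha>0\).} Let \(\zeta\) be a Poisson process of intensity \(Nf(x)\) on \(H\), and let \(\eta\) retain each of its points with probability \(m/N\). Put \(U^*[F]=\E[F(\eta)\mid\zeta]\). A random size-\(m\) subset of the pool and its complement are independent iid samples. By Lemma~\ref{lem:poisson}, the pool and the subset, restricted to \(H\), are jointly within total variation \(O(m^{-c})\) of \((\zeta,\eta)\). Couple the pools maximally, and then couple the two conditional laws of the subsets maximally. In both models \(\|F\|_4=O(k_0)\). Conditional Jensen and H\"older's inequality give \(\|U[F]-U^*[F]\|_2=O(m^{-c})\). The regions \(H\) of distinct queries are disjoint. The same coupling on their union makes the variables \(U^*[F]\) of distinct queries independent, so for \(\alpha>0\) it suffices to treat one query.

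Two conditionally independent thinnings of \(\zeta\) share a fraction \(m/N\) of their intensity. Thus
\[
 \frac Nm\Var U^*[F]=\int_\cB\int_\cB Q_{m/N}(B,B')\,G(dB')\,G(dB),
\]
where \(Q\) is now computed at intensity \(\lambda\). By scaling, \eqref{eq:covariance} and \eqref{eq:envelope} hold with \(v=\lambda|B|\). Divide by \(\sigma^2\), put \(s=u^\circ/\sqrt L\), and fix \(r>0\). For \(\|s\|>r\), Lemma~\ref{lem:green} and \eqref{eq:envelope} bound the inner integral by \(Ce^{-|\log v|/2}(e^{-dr^2/2}+o(1))\). By Lemma~\ref{lem:chain}(ii) these boxes contribute at most \(Ce^{-dr^2/2}+o(1)\). For \(\|s\|\le r\), use the coordinates \((v,p,s_2,\ldots,s_d)\), in which \(\sigma^2\Lambda=\Lambda_0\otimes ds_2\cdots ds_d\). The diagonal map that gives \(B\) the side lengths \((v,1,\ldots,1)\) turns the intensity into one and preserves \(\Lambda(dB')\). Dominated convergence, followed by \(r\to\infty\), gives the limit
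\[
 \int\varphi(s)^2\,ds_2\cdots ds_d\iint Q_\alpha\,d\Lambda_0\,d\Lambda.
\]
The quadratic form \(\|s\|^2\) has determinant \(d\) in these coordinates, so the first factor is \(d^{d/2}(64\pi)^{-(d-1)/2}\). With Lemma~\ref{lem:poisson} and \eqref{eq:hoeffding}, this shows that \((N/m)\sigma^{-2}\Var U_{N,m}(x)\to\kappa_d(\alpha)\). Hoeffding's formula shows that \((N/m)\Var U_{N,m}(x)\) is nonincreasing in \(N\). Hence \(\kappa_d\) is nondecreasing, and it is positive by Lemma~\ref{lem:profile}.

\emph{Truncation.} Fix \(\varepsilon>0\). For \(A>1\) let \(B^A=\{y\in B:|y_j|\ge\ell_j/A\text{ for all }j\}\). Define \(\widetilde F\) like \(F\), with \(g\) replaced by
\[
 \tilde g(B,S)=g(B,S\cap B^A)\,\one\{|S\cap B^A|\le A\}\,\one\{|\log v|\le A_0\}.
\]
Both \(|g|\) and \(|\tilde g|\) are at most \(|S\cap B|\). For fixed \(A_0\), it follows that \(\|g-\tilde g\|_4\to0\) under \(\eta\) as \(A\to\infty\), uniformly on \(|\log v|\le A_0\). Choose \(A_0\) large and then \(A\) large. By \eqref{eq:covariance}, \eqref{eq:moments}, and Lemmas~\ref{lem:chain}(ii) and \ref{lem:green}, we get \(\Var(F(\eta)-\widetilde F(\eta))\le\varepsilon\sigma^2\) for large \(m\). Lemma~\ref{lem:poisson} then gives \(\Var(D(S_m)-\widetilde F(S_m))\le2\varepsilon\sigma^2\). Note that \(|\tilde g|\le A\), and that
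\begin{equation}
 y\in B^A\quad\Longrightarrow\quad u_j\le-\log|y_j|\le u_j+\log A\quad\text{for all }j.
 \label{eq:range}
\end{equation}

\emph{Normality for \(\alpha>0\).} Let \(d\ge2\), so that \(\sigma\to0\). Write \(U^*[\widetilde F]=\sum_{a\in\mathbb Z^d}Z_a\), where \(Z_a\) collects the boxes with \(u\in a+[0,1)^d\). Lemmas~\ref{lem:green} and \ref{lem:chain}(ii) give \(\|Z_a\|_\infty\le C\sigma^2\) and \(\sum_a\|Z_a\|_\infty\le C\). By \eqref{eq:range}, terms whose indices differ by more than \(1+\log A\) in some coordinate depend on disjoint regions of \(\zeta\). The terms therefore have a dependency graph of bounded degree. For such a sum with variance \(V\), the Wasserstein distance of the standardized sum from the normal law is at most
\[
 CV^{-3/2}\sum_a\E|Z_a-\E Z_a|^3+CV^{-1}\Bigl(\sum_a\E|Z_a-\E Z_a|^4\Bigr)^{1/2}
\]
\citep[Section 3.2]{ross2011}. For small \(\varepsilon\) we have \(V\ge c\sigma^2\). The two sums are \(O(\sigma^4)\) and \(O(\sigma^6)\), so the distance is \(O(\sigma)\). Letting \(\varepsilon\to0\) gives the normal limit of \(U^*[F]\), and hence of \(U_{N,m}(x)\).

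\emph{The case \(\alpha=0\).} Consider the kernel \(\sum_it_iD(x_i;\cdot)\) with \(\sum_it_i^2=1\). Its variance is \(O(\sigma^2)\) by the case \(\alpha=1\), and its first Hoeffding variance \(V_1\) does not depend on \(N\). Apply \eqref{eq:hoeffding} with pool size \(\lceil m/\alpha'\rceil\), and let \(m\to\infty\) and then \(\alpha'\to0\). This gives \(V_1/\sigma^2\to\kappa_d(0)\). A second use of \eqref{eq:hoeffding}, now with \(m/N\to0\), gives the variances and correlations.

For normality, replace each \(D(x_i;\cdot)\) by its truncation. By \eqref{eq:hoeffding} this changes the statistic by a term of variance \(O(\varepsilon\sigma^2m/N)\). The truncated statistic differs from its first projection by a term of variance \(o(\sigma^2m/N)\). By \eqref{eq:range} and Lemma~\ref{lem:green}, changing one observation changes \(\widetilde F\) by at most \(C\sigma^2\). The projection is thus a sum of \(N\) centered iid terms bounded by \(C\sigma^2m/N\), and its standard deviation has order \(\sigma\sqrt{m/N}\). Lindeberg's theorem applies, and we let \(\varepsilon\to0\).
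\end{proof}

\subsection{Centering and unbounded supports}

\begin{lemma}
\label{lem:mean}
There is a constant \(\gamma_d\), depending only on \(d\), such that for a regular query
\[
 \E D(S_m\cap B_0)-2\log\lambda-\log\Pi(B_0)-\gamma_d
\]
is negligible uniformly over good boxes \(B_0\).
\end{lemma}

\begin{proof}
Let \(\bar D(B)=\bar D(v,p)\) be the mean of \(D(\eta\cap B)\) for a Poisson process of intensity \(\lambda\). It is at most \(C\log(2+v)\). The difference \(\E g(B,S_m)-\bar g(v,p)\) is \(O(e^{-|\log v|/2})\) by \eqref{eq:moments}, and \(O(m^{-c})\) on \(\cB\) by Lemma~\ref{lem:poisson}. As in that lemma, \(\E D(S_m\cap B_0)-\bar D(B_0)\) is negligible. By telescoping, \eqref{eq:moments} and \eqref{eq:midway},
\[
 \bar D(B_0)=k_1+\E\bar D(B_{k_1})+O(m^{-c}).
\]

The boxes satisfying \eqref{eq:midway} have \(\Lambda\)-measure \(O(L^d)\). On this set, changing \(p\) at fixed \(u\) multiplies the arguments in \eqref{eq:records} by \(1+O(m^{-c})\). Records occur at rate \((1-e^{-t})/t\), so \(\Pr(\cR(t)\ne\cR(t'))\le|\log(t/t')|\). By Lemma~\ref{lem:density}, replacing \(p(B_{k_1})\) by an independent uniform vector changes the law of \(B_{k_1}\) by \(O(m^{-c})\) in total variation.

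If \(p\) is uniform, a step of the box chain multiplies the volume by a factor with density \(2t\) on \((0,1)\), and leaves \(p\) uniform and independent of that factor. The logarithms of the later volumes then form a Poisson process of rate two. With \(\bar g(v)=\int\bar g(v,p)\,dp\), equations \eqref{eq:expansion} and \eqref{eq:moments} give, as \(v\to\infty\),
\[
 \int\bar D(v,p)\,dp=\bar g(v)+2\int_0^v\bar g(t)\,\frac{dt}t=2\log v+\gamma_d-2d+O(v^{-3/4}).
\]
This defines \(\gamma_d\). Finally, Lemma~\ref{lem:chain}(i) gives
\[
 2\,\E\log|B_{k_1}|=\log\Pi(B_0)-k_1-\sum_j\E\log\bigl(p_j(1-p_j)\bigr),\qquad p=p(B_{k_1}).
\]
Each expectation in the sum is \(-2+O(m^{-c})\), by the total variation bound and Lemma~\ref{lem:chain}(iii).
\end{proof}

\begin{corollary}[Explicit centering]
\label{cor:center}
Assume \textup{(A)} and let \(x\) be regular. For the \(\cK\)-chain of the support, the limit \(\mathcal G(x)=\lim_k(k+\E\log\Pi(B_k))\) exists. If \(N/m\) is bounded by a power of \(\log m\), the normal limit in Theorem~\ref{thm:complete} holds with the mean replaced by
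\[
 2\log m+2\log f(x)+\mathcal G(x)+\gamma_d.
\]
For support \(\prod_j[a_j,b_j]\), one has \(\mathcal G(x)=\sum_j\log((x_j-a_j)(b_j-x_j))\).
\end{corollary}

\begin{proof}
The increment of \(k+\log\Pi(B_k)\) has conditional mean zero when \(B_k\subset\cK\). The proof of Lemma~\ref{lem:first} gives \(\Pr(B_k\not\subset W)\le Ce^{-ck}\) and \(\|\log\Pi(B_k)\|_2\le C(k+1)\). The limit is therefore approached exponentially fast, and the sequence is constant for a box. By \eqref{eq:reduction} and Lemma~\ref{lem:mean}, the displayed expression differs negligibly from the mean.
\end{proof}

Since \(\mathcal G\) depends only on the support and \(\kappa_d\) only on \(d\), a known support gives confidence intervals for \(\log f(x)\) without variance estimation.

\begin{corollary}[Log-concave laws]
\label{cor:logconcave}
For \(d\le4\), Theorem~\ref{thm:complete} holds with \textup{(A)} replaced by log-concavity of \(f\). For \(d\ge5\) and log-concave \(f\), the variance at a regular query is \(O\bigl((m/N)(\log\log m)^4(\log m)^{-2}\bigr)\).
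\end{corollary}

\begin{proof}
By \eqref{eq:hoeffding}, it suffices to prove \eqref{eq:reduction} for some deterministic law \(\nu\) on good boxes with \(\|R_m\|_2=O(k_0^2/L)\). This error is \(o(\sigma)\) when \(d\le4\). A log-concave law has bounded marginal densities and exponential tails. Thus \(S=S_m\) lies in \([-L^2,L^2]^d\) except with negligible probability, and \(\|\Xi\|_8=O(L)\) for the bounding box of \(W\cup S\).

Run the \((W\cup S)\)-chain, and let \(\nu_S\) be the law of \(B_{k_0}\) given \(S\) and given that it is good. This law depends only on \(S\setminus W\). Except with negligible probability, every cube of side \(\varepsilon=m^{-1/(2d)}\) in \(W\) contains an observation. The sample range then misses at most \(2\varepsilon\) of \(I_j(B)\) whenever all \(l_j,r_j\ge e^{-2k_0}\). As in Lemma~\ref{lem:first}, equation \eqref{eq:reduction} holds with \(\nu_S\) and a negligible error.

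We next show that \(\nu_S\) is nearly deterministic. Fix a box \(B\), possibly unbounded, with all \(l_j,r_j\ge e^{-2k_0}\). Then \(t_0=\log(mP(B))\sim L\). Define \(q(t)\) by \(P(y_j>q(t)\mid y\in B)=e^{-t}\). This survival function is log-concave \citep{prekopa1973}, so \(q\) is increasing and concave. Let \(I_j^*(B)\) be the smallest interval containing the projection of \(W\cap B\), the point \(q(t_0)\), and the corresponding lower quantile. It contains \(q(1)\) and \(q(t_0/2)\). By concavity, \(q\) has Lipschitz constant at most \(C|I_j^*(B)|/L\) on \([t_0/2,\infty)\). The largest \(j\)th coordinate in \(S\cap B\) is \(q(t_0+Z)\), where \(\Pr(Z>z)\le e^{-z}\) and \(\Pr(Z<-z)\le\exp(-e^z)\); we set \(Z=-t_0\) if the box is empty. The smallest coordinate is similar. The total variation distance between the uniform laws on \(I_j(B)\) and \(I_j^*(B)\) therefore has \(L^2\) norm \(O(1/L)\).

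Couple the cuts with those of the chain that starts from \(\R^d\) and uses the intervals \(I_j^*\). Kill both chains at a cut within \(e^{-2k_0}\) of the origin. The second chain does not depend on \(S\). Summing over its \(k_0\) steps shows that the total variation distance of \(\nu_S\) from a deterministic law has \(L^2\) norm \(O(k_0/L)\). The same then holds for its distance from \(\nu=\E\nu_S\).

It remains to bound \(\int(D(S\cap B)-2L)\,(\nu_S-\nu)(dB)\). Let \(W'\) be the largest good box, so that \(P(W')\) is negligible. Given \(S\setminus W\), the count \(|S\cap W'|\) is binomial. Its total variation distance from the Poisson law of mean \(mP(W')\) is at most
\[
 \frac{P(W')}{P(W)}+\Bigl|\frac{|S\cap W|}{P(W)}-m\Bigr|\sqrt{P(W')/m},
\]
which has negligible mean. We may therefore replace \(S\cap W'\) by an independent copy, since the integral has \(L^4\) norm \(O(L)\) in both models. For each good box, \(\|D(S\cap B)-2L\|_2=O(k_0)\) by Lemma~\ref{lem:mean}, \eqref{eq:expansion} and \eqref{eq:moments}. Minkowski's inequality, conditional on \(\nu_S\), now gives the bound \(O(k_0^2/L)\).
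\end{proof}

\subsection{Comparison with earlier work}
\label{sec:compare}

For \(d=1\) and \(\alpha=0\), equation \eqref{eq:main} recovers the interior constant in Theorem 3 of \citet{jain2026}, so \(\kappa_1(0)\) is their \(\kappa_{\mathrm{int}}\approx0.4548\). Lemma~\ref{lem:profile} extends their description of that constant by the effect of one added Poisson point. Their Theorem 1 gives \(\gamma_1=2\gamma-\frac12\), with Euler's constant \(\gamma\). Their criterion \(m/N\to0\) for concentration is special to one dimension.

\citet{klusowski2021} obtains the factor \((\log n)^{-(d-1)/2}\) in variance bounds for centered regression forests. \citet{mayala2025} prove a normal limit with an exact constant for that model, with uniform covariates and diverging leaf sizes. The partitions there ignore the data. In an isolation tree the partition depends on the data and its depth is the statistic. The last few cuts, where the dependence is strongest, enter the constant \(\kappa_d\). The normal limits of \citet{mentch2016} and \citet{wager2018} use the first Hoeffding projection and need \(m/N\to0\). For \(\alpha>0\) our argument uses independence across aspect ratios instead.

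\section{Fluctuations under the standard height limit}
\label{sec:capped}

\begin{theorem}
\label{thm:capped}
Let \(d\ge1\). Suppose the support is an axis-parallel box on which \(f\) lies between two positive constants. Let \(x\) be an interior continuity point of \(f\), and let \(\Pi_x\) be the product of its distances to the \(2d\) faces. If \(N\ge m\), \(h\to\infty\) and \(\limsup h/\log m<3/2\), then
\begin{equation}
 \Var U^h_{N,m}(x)\sim\frac{4\sqrt2}{f(x)\sqrt{\Pi_x}}
 \left(\frac{\sqrt{2\pi d}}{3\,\Gamma(3/4)^4}\right)^{\!d}\frac{(16/9)^h}{N\,h^{d/2}}.
 \label{eq:capped}
\end{equation}
At finitely many distinct such queries, the standardized scores converge jointly to independent standard normal variables.
\end{theorem}

The default \(h=\lceil\log_2m\rceil\) is covered because \(1/\log2<3/2\). Its variance has order \(m^{\log_2(16/9)}(\log m)^{-d/2}/N\), where \(\log_2(16/9)\approx0.830\). The height limit thus lowers the pool variance by a power of \(m\).

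Let \(B_0\) be the support, again with the query at the origin, and put
\[
 \omega_h(y)=\E\bigl[\one\{y\in B_h\}/P(B_h)\bigr],\qquad\text{so that}\quad\E\,\omega_h(X_1)=1.
\]
We show that the score fluctuates like the sample mean of \(2\omega_h\), and then compute the second moment of \(\omega_h\).

\subsection{Linearization}

Since \(\limsup h/\log m<3/2\), we can fix \(\delta\in(0,1/4)\) so small that \(m^{-\delta}(1-2\delta/3)^{-h}=O(m^{-c})\). Lemma~\ref{lem:chain}(i) gives
\begin{equation}
 \sum_{k\le h}\E\,P(B_k)^{-1/2-\delta}\le C(4/3)^h(1-2\delta/3)^{-h}\le C(4/3)^hm^{\delta-c}.
 \label{eq:negative}
\end{equation}

\begin{lemma}
\label{lem:linear}
The standard deviation of \(U^h_{N,m}(x)-\frac2N\sum_{i\le N}\omega_h(X_i)\) is \(O(N^{-1/2}(4/3)^hm^{-c})\). For \(q=2/(1-2\delta)\), we have \(\|\omega_h(X_1)\|_q=O((4/3)^hm^{\delta-c})\).
\end{lemma}

\begin{proof}
For a box \(B\subset B_0\) let \(n=|S_m\cap B|\) and \(v=mP(B)\). For \(n\ge1\), \(\mathsf c(n)=2\log n+2\gamma-2+O(1/n)\). Suppose \(v\ge1\). Expand the logarithm on \(n\ge v/2\) and use a Chernoff bound on the complement. This shows that \(\mathsf c(n)-2n/v\) has standard deviation \(O(1/v)\). For \(v<1\) its standard deviation is \(O(v^{-1/2})\). In both cases it is \(O(v^{-1/2-\delta})\), and by \eqref{eq:moments} so is that of every \(g_i(B,S_m)\).

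The average of \(2n/v\) over the law of \(B_h\) is \(\frac2m\sum_{i\le m}\omega_h(X_i)\). By \eqref{eq:expansion}, \eqref{eq:negative} and Minkowski's inequality, \(D_h(S_m)\) minus this sum has standard deviation \(O(m^{-1/2-c}(4/3)^h)\). Now apply \eqref{eq:hoeffding}. Minkowski's inequality also gives \(\|\omega_h(X_1)\|_q\le\E P(B_h)^{1/q-1}\), and \(1/q-1=-1/2-\delta\).
\end{proof}

\subsection{The tilted box chain}

Define \(\pi_h(dB)=(3/4)^h|B|^{-1/2}\Pr(B_h\in dB)\). Let \(\mathfrak n_V\) denote the centered normal density with covariance \(V\), and put
\[
 \beta=\frac{3\sqrt\pi}{8\,\Gamma(3/4)^2},\qquad\Sigma=\frac2dI-\frac1{d^2}\one\one^{\top},\qquad
 s(B)=\frac{\frac32u-\frac hd\one}{\sqrt h}.
\]

\begin{lemma}
\label{lem:tilt}
The mass of \(\pi_h\) is bounded. For a small enough \(c_2\in(0,\frac2{3d})\), the boxes with \(\min_ju_j<c_2h\) have mass \(O(e^{-ch})\). Uniformly on the other boxes, the \(\Lambda\)-density of \(\pi_h\) is
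\[
 h^{-d/2}\bigl(\beta^d\,\Pi_x^{-1/4}\,\mathfrak n_\Sigma(s(B))+o(1)\bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chain}(i), the weight defining \(\pi_h\) is at most a constant times \((3/4)^he^{T_h/4}\). The latter is a likelihood ratio. It gives the uniform factors of \(\Pi\) the density \(\frac34t^{-1/4}\) and leaves the rules for features and sides unchanged. Under the new law each step has probability at least \(1/(4d)\) of at least halving \(\max(l_j,r_j)\), which multiplies \(\ell_j\) by at most \(3/4\). A binomial tail bound proves the first two assertions.

By Lemma~\ref{lem:density}, the density on the other boxes is
\begin{equation}
 \sum_{\|\mathbf k\|_1=h}M(\mathbf k)\prod_jq_j(k_j),\qquad
 q_j(k)=\ell_j^{-1/2}(3/4)^k\Pr(K_j=k).
 \label{eq:tilted}
\end{equation}
Fix a feature and drop its index. Let \(n_-,n_+\) be the Poisson counts behind the two record numbers in \eqref{eq:records}, and put \(e_n=\prod_{i\le n}(1-\frac1{4i})\sim n^{-1/4}/\Gamma(3/4)\). Tilting the Bernoulli variables gives
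\[
 q(k)=\tfrac9{16}\,\E\bigl[\ell^{-1/2}e_{n_-}e_{n_+}\Pr(K'=k\mid n_-,n_+)\bigr].
\]
Here \(K'-2\) is conditionally a sum of independent Bernoulli variables with means \(3/(4i-1)\), for \(i\le n_-\) and for \(i\le n_+\).

As \(\ell\to0\), the pair \((\ell n_-,\ell n_+)\) tends in law to \((at_-,bt_+)\), uniformly in \(p\). The conditional mean and variance of \(K'\) therefore differ from \(3u/2\) by tight quantities. For an independent Bernoulli sum with mean \(\mu\) and variance \(V\), the probability of \(k\) is \(\mathfrak n_V(k-\mu)+O(1/V)\), with an absolute constant \citep[see][]{pitman1997}. The weights \(\ell^{-1/2}e_{n_-}e_{n_+}\) are bounded in \(L^2\), because \(\E(1+n)^{-1/2}\le t^{-1/2}\) for a Poisson count of mean \(t\), and \(\E(t_-t_+)^{-1/2}<\infty\). The event \(n_-<\ell^{-1/2}\) has probability \(O(\ell^c)\), and off it \(\sqrt u\Pr(K'=k\mid n_-,n_+)\) is bounded. We may thus pass to the limit in the expectation. Since \(\E(t_-t_+)^{-1/4}=\frac43\Gamma(\frac32)\), we obtain
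\[
 q(k)=\beta\,(ab)^{-1/4}\,\mathfrak n_{3u/2}(k-3u/2)+o(u^{-1/2})
\]
uniformly in \(k\) and \(p\).

In \eqref{eq:tilted} the functions \(\sqrt h\,q_j\) are therefore bounded. Under the multinomial weights, \((\mathbf k-\frac hd\one)/\sqrt h\) tends to a normal vector with covariance \(\frac1dI-\frac1{d^2}\one\one^\top\). If \(s(B)\) converges, then \(3u_j/(2h)\to1/d\), and convolving the two normal laws gives \(\mathfrak n_\Sigma\). If some coordinate \(s_j(B)\) diverges, then \(\sqrt h\,q_j(k_j)\to0\) in probability. Passing to subsequences proves uniformity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capped}]
Expanding the square gives
\begin{equation}
 (9/16)^h\,\E\,\omega_h(X_1)^2=\iint\frac{P(B\cap B')\sqrt{|B||B'|}}{P(B)P(B')}\,\pi_h(dB)\,\pi_h(dB').
 \label{eq:square}
\end{equation}
Put \(\theta(B,B')=|B\cap B'|/\sqrt{|B||B'|}\), which is at most \(e^{-\|u-u'\|_1/2}\). The integrand is at most \(C\theta\). When all \(u_j,u_j'\ge c_2h\), it is \((1+o(1))\theta/f(x)\), and the remaining pairs contribute \(O(e^{-ch})\).

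Multiply by \(h^{d/2}\) and apply Lemma~\ref{lem:tilt}. The inner integral is uniformly small when \(\|s(B)\|\) is large, and \(\pi_h\) has bounded mass. For bounded \(s(B)\), use dominated convergence with \(du=(2\sqrt h/3)^d\,ds\). The limit is
\begin{equation}
 \frac{\beta^{2d}}{f(x)\sqrt{\Pi_x}}\Bigl(\frac23\Bigr)^d\,\Theta^d\int\mathfrak n_\Sigma(s)^2\,ds,
 \label{eq:limit}
\end{equation}
where \(\Theta=4\iiint\theta\,dp\,dp'\,du'\) is computed for intervals. For lengths \(\ell'\le\ell\) and uniform \(p,p'\), the mean overlap is
\[
 2\int_0^{\ell'}(1-y/\ell)(1-y/\ell')\,dy=\ell'-\frac{\ell'^2}{3\ell}.
\]
Hence \(\Theta=8\int_0^\infty(e^{-t/2}-\frac13e^{-3t/2})\,dt=128/9\). Since \(\det\Sigma=\frac12(2/d)^d\), the integral in \eqref{eq:limit} is \(\sqrt2\,(d/(8\pi))^{d/2}\). Substitution shows that \((4/N)\Var\omega_h(X_1)\) is asymptotic to the right side of \eqref{eq:capped}. The remainder in Lemma~\ref{lem:linear} is of smaller order because \(h=O(\log m)\).

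For two distinct queries, \eqref{eq:square} holds for the product moment, with one measure for each query. For large \(h\), boxes with all \(u_j\ge c_2h\) about the two queries are disjoint, so the correlation tends to zero. Lyapunov's condition holds because
\[
 N^{1/q-1/2}\,\frac{\|\omega_h(X_1)\|_q}{\sqrt{\Var\omega_h(X_1)}}\le C(m/N)^\delta m^{-c}h^{d/4}\longrightarrow0.
\]
The Cram\'er--Wold device gives the joint limit.
\end{proof}

\section{Finite forests and pairwise rankings}
\label{sec:finite}

Let \(\widehat U(x)\) be the average path length in \(J\) trees whose subsets and cuts are independent given the pool. The same trees score all queries. Write \(U\) for the corresponding infinite-forest score.

\begin{theorem}
\label{thm:finite}
Put \(\tau^2=2\log m\) in the setting of Theorem~\ref{thm:complete} with \(d\ge2\), and \(\tau^2=h\) in the setting of Theorem~\ref{thm:capped}. For every sequence \(J=J_m\ge1\),
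\[
 \Var\widehat U(x)\sim\Var U(x)+\tau^2/J,
\]
and the standardized scores at distinct queries converge jointly to independent standard normal variables. In particular, for \(x\ne x'\) and uniformly in \(t\),
\[
 \Pr\bigl(\widehat U(x)-\widehat U(x')\le t\bigr)
 =\Phi\!\left(\frac{t-\E U(x)+\E U(x')}{\sqrt{\Var U(x)+\Var U(x')+2\tau^2/J}}\right)+o(1),
\]
where \(\Phi\) is the standard normal distribution function.
\end{theorem}

The two sources of noise balance when \(J\) has order \((N/m)(\log m)^{(d+1)/2}\) for complete trees, and order \(Nh^{1+d/2}(9/16)^h\) under the height limit.

\begin{lemma}
\label{lem:tree}
The path lengths in one tree can be realized as \(Z_i+E_i\), with \(\|E_i\|_2=o(\tau)\), where the \(Z_i\) are independent across queries and jointly independent of the pool. For complete trees \(Z_i\) is Poisson with mean \(2\log m\). Under the height limit it is a constant minus a gamma variable with shape \(h\) and rate one.
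\end{lemma}

\begin{proof}
Realize the chains of the queries as branches of one recursive partition, independent of the data. Couple the tree to this partition along each branch as in Section~\ref{sec:complete}. Path lengths have \(L^4\) norm \(O(L)\), so events of negligible probability can be ignored.

Consider complete trees. When the boxes at step \(k_0\) are all good they are disjoint, and the chains continue as independent box chains. Restart the step count there. Their arrival times \(T_k\) form independent Poisson processes; on the exceptional event use auxiliary ones. Let \(Z_i\) count the arrivals in \([0,2L]\) for query \(x_i\). Let \(k_*\) be the first step with \(\log v(B_k)\le k_0\). By the bound on \(w\) in \eqref{eq:moments} and Lemma~\ref{lem:chain}(ii), failure before \(k_*\) has negligible probability. The rest of the path has \(L^2\) norm \(O(k_0)\) by Lemma~\ref{lem:moments}.

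By Lemma~\ref{lem:chain}(iii) and a union bound, all \(p_j\) and \(1-p_j\) exceed \(e^{-4k_0}\) up to step \(3L\), except with negligible probability. Lemma~\ref{lem:chain}(i) then gives \(|2\log v(B_k)-2L+T_k|\le Ck_0\) for these steps. Also \(T_{\lfloor3L\rfloor}>5L/2\) except with negligible probability. So \(|k_*-Z_i|\) is at most one plus the number of arrivals within \(Ck_0\) of \(2L\). Hence \(\|E_i\|_2=O(k_0)\).

Under the height limit, \eqref{eq:moments} and \eqref{eq:negative} show that the coupling fails before step \(h\) with probability \(O(m^{-c})\). Otherwise the path length is \(h+\mathsf c(|S_m\cap B_h|)\). Given \(B_h\), the difference \(\mathsf c(|S_m\cap B_h|)-2\log(m|B_h|)\) has second moment at most \(C+C(m|B_h|)^{-1/2}\), which has bounded mean. By Lemma~\ref{lem:chain}(i) and (iii), the path length is \(h+2L-T_h\) up to an error bounded in \(L^2\). The first step \(k'\) at which all queries lie in different boxes is a stopping time with exponential tails. After it, the increments of the arrival times are independent across queries. Take \(Z_i=h+2L-(T_{k'+h}-T_{k'})\). The additional error consists of \(2k'\) exponential terms and is bounded in \(L^2\).
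\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Apply Lemma~\ref{lem:tree} independently to each tree \(t\). Then
\[
 \widehat U(x_i)=U(x_i)+\frac1J\sum_{t\le J}(Z_{it}-\E Z_{it})+\frac1J\sum_{t\le J}\bigl(E_{it}-\E[E_{it}\mid S_N]\bigr).
\]
The terms of the last sum are conditionally independent and centered, so that average has variance \(o(\tau^2/J)\). The middle averages have variance \(\tau^2/J\) and are independent of one another and of the pool. Each is an affine function of a Poisson or gamma variable with parameter \(J\tau^2\to\infty\), so each is asymptotically normal. Theorems~\ref{thm:complete} and \ref{thm:capped} handle the first term. Uniformity in \(t\) follows from continuity of \(\Phi\).
\end{proof}

\section{Discussion and limitations}

The dimension and the queries are fixed throughout, and the queries are held out and interior. The limits require many cuts per feature, so they should not be expected to be accurate when \(d\) is comparable to \(\log m\). We have not evaluated \(\kappa_d\) or \(\gamma_d\) numerically for \(d\ge2\).

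Theorem~\ref{thm:capped} assumes a rectangular support and does not cover finite height limits with \(h\ge\frac32\log m\). Its normal limit is centered at the mean, and we do not claim that the mean can be replaced by its asymptote. For log-concave laws in dimension five or more we have only an upper bound on the variance. The proof of Corollary~\ref{cor:logconcave} suggests that for Gaussian data the sample extremes contribute order \((m/N)(\log m)^{-2}\). This would dominate \eqref{eq:main} from dimension six on, and the limit law in that range remains open.

\end{document}
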